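\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MPH}{\mathrm{MPH}}

\title[Relative approximation by fractional phase--type distributions]{Relative approximation by multivariate fractional phase--type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Powers of multivariate fractional phase--type vectors are known to be weakly dense on the positive orthant. We determine which distributions they approximate with uniformly small \emph{relative} error in $1-F$. These are exactly the multivariate regularly varying distributions whose marginals are asymptotically Pareto and have no atoms in $(0,\infty)$. For any fixed fractional order $\alpha<1$, the copulas that can be approximated in this sense are exactly those with a stable tail dependence function. Under bounds on the marginals and a second--order tail condition, we also show that the worst--case number of phases for relative error $\eps$ in dimension $n\ge2$ is $\eps^{-\max(2,\,3-4/n)}$, up to logarithmic factors.
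\end{abstract}
\maketitle

\section{Introduction}
A model for dependent heavy--tailed risks is mostly used to compute small probabilities. An absolute error of $10^{-3}$ is harmless near the median, but makes the model useless for an event of probability $10^{-6}$. One would therefore like a class of tractable models to reproduce exceedance probabilities up to a factor close to one, at all thresholds simultaneously, and one would like to know how large a model is needed for that.

In the phase--type literature, flexibility is usually expressed through weak denseness. It holds for the reward--based class $\MPH^*$ of Kulkarni \cite{Kul}. Albrecher, Bladt and Bladt introduced heavy--tailed counterparts built on the Mittag--Leffler distribution, first in one dimension \cite{MML}, then with tail--independent components \cite{GMML}, and finally the class $\MPH^*_\alpha$, which admits tail dependence \cite{ABB}. By Theorem 3.6 of \cite{ABB}, this class is weakly dense, and its extension by componentwise powers remains so if either $\alpha$ or the vector of tail indices is prescribed. Further heavy--tailed constructions can be found in \cite{Bla,BY}, and $L^p$ approximation of densities by multivariate Erlang mixtures is studied in \cite{Ngu}. In extreme value theory, Foug\`eres, Mercadier and Nolan \cite{FMN} obtained families that are dense among the max--stable distributions.

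Weak convergence does not control the relative error in the tail. Indeed, the approximating distributions in the proof of \cite[Theorem 3.6]{ABB} are all tail independent. Nor is it enough to add a rarely visited component with the correct asymptotics, since this leaves the range between the body and the far tail uncontrolled. We are not aware of an earlier denseness theorem for these classes that controls all thresholds at once.

Here we strengthen the denseness theorem of \cite{ABB} by requiring
\[
e^{-\eps}\,(1-F(\vect x))\le 1-G(\vect x)\le e^{\eps}\,(1-F(\vect x))\qquad\text{for all }\vect x\in\R^n_+ .
\]
For prescribed tail indices, this is possible for every $\eps>0$ if and only if $F$ is multivariate regularly varying, with asymptotically Pareto marginals that have no atoms in $(0,\infty)$ (Theorem \ref{thm:indices}). For prescribed $\alpha<1$, it is possible at the level of copulas if and only if the target copula has a stable tail dependence function (Theorem \ref{thm:copula}). We then determine the cost. For $n\ge2$, over targets satisfying bounds on the marginals and a second--order condition, the worst--case number of phases is
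\[
\eps^{-2}\quad(n\le4),\qquad\qquad \eps^{-3+4/n}\quad(n\ge4),
\]
up to logarithmic factors (Theorem \ref{thm:rate}). No joint density is assumed, and the exponent stays below $3$ in every dimension.

Section \ref{sec:back} collects notation and estimates for stable variables. The two characterizations are proved in Section \ref{sec:dense}, and the bounds on the number of phases in Section \ref{sec:rate}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:concl} some open questions.

\section{Background}\label{sec:back}
Inequalities, powers and quotients of vectors are componentwise, $\bullet$ is the componentwise product, and $\vect e=(1,\dots,1)$. We write $\|\vect x\|=\max_k|x_k|$ and $|\vect x|=\sum_k|x_k|$. Distributions are identified with their distribution functions, and for a measure $\mu$ on $\R^n_+$ we put $\bar\mu(\vect x)=\mu\{\vect z:\vect z\not\le\vect x\}$. Thus $\bar F=1-F$.

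\subsection{Positive stable variables}
Throughout, $0<\alpha<1$. Let $S=S_\alpha$ have Laplace transform $\exp(-u^\alpha)$, put $U=U_\alpha=S_\alpha^\alpha$, and let $E,E'$ be standard exponential, all independent. Part (a) below is classical, see \cite{SS}.

\begin{lemma}\label{lem:stable}
Let $\delta=1-\alpha$. There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}[(a)]
\item $U/E^\alpha\stackrel d=1/E$.
\item $\Prob(U>t)\le2/t$, and $t\,\Prob(U>t)\to1/\Gamma(1-\alpha)$ as $t\to\infty$. Moreover, $\Prob(U>t)\le\delta/(\alpha(t-1))$ for $t>1$.
\item The density of $\log U$ is bounded by $C_0/\delta$.
\item If $\delta\le1/2$, then $\Prob(|U-1|>u)\le C_0\,\delta\log(1/\delta)/u$ for all $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Prob(S/E\le x)=\E e^{-S/x}=\exp(-x^{-\alpha})$. This gives (a), and also $(1-e^{-1})\Prob(S>x)\le x^{-\alpha}$. Integrating the series for the stable density \cite[XVII.6]{Fel} yields
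\[
\Prob(U>t)=\frac1\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,\Gamma(j\alpha)\sin(\pi j\alpha)\,t^{-j}.
\]
The rest of (b) follows, since $|\sin(\pi j\alpha)|\le\pi j\delta$ and $j\alpha\,\Gamma(j\alpha)\le j!$.

By (a), $\log U$ has characteristic function $\phi(\xi)=\Gamma(1-\ii\xi)/\Gamma(1-\ii\alpha\xi)$. The quantity $|\phi(\xi)|^2=\sinh(\pi\alpha\xi)/(\alpha\sinh(\pi\xi))$ increases with $\alpha$ and is at most $e^{-\pi\delta|\xi|}/\alpha$. Hence it is at most $2e^{-\pi\delta|\xi|/2}$, and (c) follows by Fourier inversion.

Since $|\phi|\le1$ and the digamma function grows logarithmically on $1+\ii\R$, we have $|1-\phi(\xi)|=O(\delta|\xi|\log(2+|\xi|))$. For $\delta<u\le1$, (d) now follows from the truncation inequality
\[
\Prob(|U-1|>u)\le\Prob(|\log U|>u/2)\le2\sup_{|\xi|\le4/u}|1-\phi(\xi)|.
\]
For $u\le\delta$ it is trivial, and for $u>1$ it follows from (b).
\end{proof}

\subsection{Multivariate fractional phase--type distributions ($\MPH^*_\alpha$)}
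Let $\{J_t\}$ be a Markov jump process with $p$ transient states (phases), one absorbing state, initial distribution $\vect\pi$ and sub--intensity matrix $\vect T$. Let $W_i(t)$ be the time spent in phase $i$ up to $t$, and $W_i=W_i(\infty)$. Let $\vect r_1,\dots,\vect r_p\in\R^n_+$ be the rows of a reward matrix $\vect R$. With independent stable subordinators $\sigma_i$, independent of $J$ and such that $\sigma_i(1)\stackrel d=S_\alpha$, put
\begin{equation}\label{eq:additive}
\vect A_t=\sum_{i=1}^p\sigma_i(W_i(t))\,\vect r_i,\qquad
\vect X=\vect A_\infty\stackrel d=\sum_{i=1}^pW_i^{1/\alpha}S^{(i)}\vect r_i ,
\end{equation}
where the $S^{(i)}$ are independent copies of $S$. By \cite[Theorem 3.7]{ABB}, $\vect X$ has the distribution $\MPH^*_\alpha(\vect\pi,\vect T,\vect R)$, whose Laplace transform is $\vect\pi(\vect\Delta(\vect R\vect\theta)^\alpha-\vect T)^{-1}(-\vect T\vect e)$. Here $\vect\Delta(\vect v)$ is the diagonal matrix with diagonal $\vect v$. For fixed $\alpha$ the class is closed under finite mixtures, the numbers of phases being added. Conditionally on $J$, stability gives for each $k$
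\begin{equation}\label{eq:marg}
X_k^\alpha\stackrel d=V_kU,\qquad V_k=\sum_iW_ir_{ik}^\alpha .
\end{equation}

The extended class of \cite{ABB} consists of the laws of $\vect X^{1/\vect\nu}$ with $\vect\nu\in(0,\infty)^n$. If $X_k$ is not identically zero, then $X_k^{1/\nu_k}$ has tail index $\alpha\nu_k$ (printed as $\alpha/\nu_k$ in \cite[Theorem 3.6]{ABB}). For $\vect\gamma\in(0,\infty)^n$ we let $\mathcal M_{\vect\gamma}$ denote the members with tail indices $\vect\gamma$. These are the laws of $\vect X^{\alpha/\vect\gamma}$, with $\alpha\in(0,1)$ arbitrary and no component identically zero.

\subsection{Regular variation and relative error}
\begin{definition}
The relative distance $\rho(F,G)\in[0,\infty]$ is the infimum of all $\eps>0$ such that $e^{-\eps}\bar F\le\bar G\le e^\eps\bar F$ on $\R^n_+$. The law $F$ of a vector $\vect Z$ in $\R^n_+$ belongs to $\mathcal R_{\vect\gamma}$ if
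\[
\Lambda(\vect y)=\Lambda_F(\vect y)=\lim_{t\to\infty}t\,\Prob(\|\vect y\bullet\vect Z^{\vect\gamma}\|>t)
\]
exists in $(0,\infty)$ for every $\vect y\in\R^n_+\setminus\{\vect0\}$.
\end{definition}

The distance $\rho$ satisfies the triangle inequality, and $\sup|F-G|\le e^{\rho(F,G)}-1$. Letting coordinates tend to infinity shows that it controls all marginals as well. It is unchanged if the same componentwise powers are applied to both distributions. \emph{In all proofs we therefore take $\vect\gamma=\vect e$.}

Membership in $\mathcal R_{\vect\gamma}$ means that $\vect Z^{\vect\gamma}$ is multivariate regularly varying and that $\Prob(Z_k>s)\sim c_ks^{-\gamma_k}$ with $c_k>0$. By \cite[Section 6.1]{Res} there is then a vector $\vect\Theta$ in $\R^n_+$ with
\begin{equation}\label{eq:spectral}
\|\vect\Theta\|=1,\qquad\Lambda(\vect y)=\Lambda(\vect e)\,\E\|\vect y\bullet\vect\Theta\|.
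\end{equation}
In particular, $\Lambda$ is continuous.

\section{Denseness in relative error}\label{sec:dense}
\subsection{Tails and stable scale mixtures}
\begin{lemma}\label{lem:tail}
We have $\mathcal M_{\vect\gamma}\subset\mathcal R_{\vect\gamma}$, with $\Lambda(\vect y)=\sum_i\E W_i\,\|\vect y\bullet\vect r_i^\alpha\|/\Gamma(1-\alpha)$.
\end{lemma}

\begin{proof}
Condition on $J$ and put $b_i=W_i\|\vect y\bullet\vect r_i^\alpha\|$. In \eqref{eq:additive}, $\|\vect y\bullet\vect X^\alpha\|$ lies between $\max_ib_i(S^{(i)})^\alpha$ and $(\sum_ib_i^{1/\alpha}S^{(i)})^\alpha\stackrel d=U\sum_ib_i$. Both have tails asymptotic to $\sum_ib_i/(t\,\Gamma(1-\alpha))$ and bounded by $2\sum_ib_i/t$. Apply dominated convergence.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $\vect Z\sim F\in\mathcal R_{\vect e}$ have marginals without atoms in $(0,\infty)$. Let $\vect Y_m\sim G_m$ converge to $\vect Z$ in probability and have almost surely the same zero components as $\vect Z$. If
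\begin{equation}\label{eq:double}
\lim_{m,t\to\infty}t\,\Prob(\|\vect y\bullet\vect Y_m\|>t)=\Lambda_F(\vect y),\qquad\vect y\in\R^n_+\setminus\{\vect0\},
\end{equation}
as a joint limit, then $\rho(F,G_m)\to0$.
\end{lemma}

\begin{proof}
For every $\eta>0$,
\[
\sup|G_m-F|\le\sum_k\Big(\Prob(|Y_{m,k}-Z_k|>\eta)+\sup_s\Prob(Z_k>0,\,|Z_k-s|\le\eta)\Big),
\]
so $G_m\to F$ uniformly. Suppose that $\bar G_m(\vect x_m)/\bar F(\vect x_m)$ stays away from $1$ along a subsequence. Then $\bar F(\vect x_m)\to0$, so $t_m=\min_kx_{m,k}\to\infty$. We may assume that $\vect y_m=t_m/\vect x_m\to\vect y$, where $\|\vect y\|=1$. Eventually $(1-\eta)\vect y\le\vect y_m\le\vect y+\eta\vect e$. By monotonicity, \eqref{eq:double} and the continuity of $\Lambda_F$, both $t_m\bar G_m(\vect x_m)$ and $t_m\bar F(\vect x_m)$ tend to $\Lambda_F(\vect y)>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mix}
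Fix $\alpha$, and let $\vect V\ge\vect0$ be independent of $U$, with $0<\E V_k<\infty$ for all $k$. Then the law of $U\vect V$ is a $\rho$--limit of laws of $\vect X_m^\alpha$, with $\vect X_m$ of class $\MPH^*_\alpha$. If all $V_k$ are almost surely positive, the $\vect X_m$ can be taken with continuous marginals.
\end{lemma}

\begin{proof}
Choose finitely valued functions $\vect V_m$ of $\vect V$, with the same zero components, that converge to $\vect V$ in $L^1$. Let $\Gamma_m$ be an independent Erlang variable of order $m$ and mean $1$. Then $\vect X_m=(\Gamma_m\vect V_m)^{1/\alpha}S$ is of class $\MPH^*_\alpha$: draw a value $\vect v$ of $\vect V_m$ and run through $m$ phases of rate $m$, each with reward vector $\vect v^{1/\alpha}$.

The variables $b_m=\Gamma_m\|\vect y\bullet\vect V_m\|$ converge in $L^1$ to $b=\|\vect y\bullet\vect V\|$. By Lemma \ref{lem:stable}(b), $t\,\Prob(Ub_m>t\mid b_m)$ is at most $2b_m$ and tends in probability to $b/\Gamma(1-\alpha)$ as $m,t\to\infty$. By uniform integrability, $t\,\Prob(Ub_m>t)\to\E b/\Gamma(1-\alpha)$. The same holds with $b$ in place of $b_m$, so Lemma \ref{lem:crit} applies to $\vect Z=U\vect V$.
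\end{proof}

\subsection{Prescribed tail indices}
\begin{theorem}\label{thm:indices}
Let $\vect\gamma\in(0,\infty)^n$. For a distribution $F$ on $\R^n_+$ the following are equivalent.
\begin{enumerate}[(i)]
\item There are $G_m\in\mathcal M_{\vect\gamma}$ with $\rho(F,G_m)\to0$.
\item $F\in\mathcal R_{\vect\gamma}$, and the marginals of $F$ have no atoms in $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vect Z\sim F$ and assume (i). By \eqref{eq:marg} the marginals of $G_m$ have no atoms in $(0,\infty)$, and this passes to uniform limits. By Lemma \ref{lem:tail}, the lower and upper limits of $t\,\Prob(\|\vect y\bullet\vect Z\|>t)$ are within a factor $e^{\rho(F,G_m)}$ of $\Lambda_{G_m}(\vect y)$. Hence they are positive, finite and equal.

Assume (ii). For $\alpha<1$ we have $0<\E Z_k^\alpha<\infty$. By Lemma \ref{lem:mix}, the law of $U_\alpha\vect Z^\alpha$, with independent factors, lies in the $\rho$--closure of $\mathcal M_{\vect e}$. As $\alpha\uparrow1$, this vector tends to $\vect Z$ in probability, and it has the same zero components. It remains to verify \eqref{eq:double}.

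Put $\xi=\|\vect y\bullet\vect Z\|$ and $\lambda=\Lambda_F(\vect y)$. Since $\|\vect y\bullet\vect Z^\alpha\|$ lies between two deterministic multiples of $\xi^\alpha$ with factors tending to $1$, it suffices to show that $t\,\Prob(U_\alpha\xi^\alpha>t)\to\lambda$ as $\alpha\uparrow1$ and $t\to\infty$. Given $\eta>0$, there is $s_0\ge1$ such that
\[
|\Prob(\xi>s)-\lambda\Prob(1/E>s)|\le\eta\,\Prob(1/E>s)+(1+\lambda)1\{s<s_0\},\qquad s>0.
\]
Insert $s=(t/U_\alpha)^{1/\alpha}$ and take expectations. By Lemma \ref{lem:stable}(a),
\[
t\,\big|\Prob(U_\alpha\xi^\alpha>t)-\lambda(1-e^{-1/t})\big|\le\eta+(1+\lambda)\,t\,\Prob(U_\alpha>t/s_0).
\]
The last term vanishes in the joint limit, by the last bound in Lemma \ref{lem:stable}(b).
\end{proof}

The distributions in (ii) are weakly dense, as one sees by adding a little Pareto mass to a compactly supported density. So the theorem contains the weak denseness for prescribed tail indices. It also controls other rare events.

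\begin{corollary}
Let $\vect Z\sim F$ and $\vect Y_m\sim G_m$ be as in Theorem \ref{thm:indices}(i). Let $g:\R^n_+\to\R_+$ be continuous and homogeneous of degree one. If $g(\vect Z^{\vect\gamma})$ has no atoms and $\liminf_{t\to\infty}t\,\Prob(g(\vect Z^{\vect\gamma})>t)>0$, then
\[
\sup_{t\ge0}\left|\frac{\Prob(g(\vect Y_m^{\vect\gamma})>t)}{\Prob(g(\vect Z^{\vect\gamma})>t)}-1\right|\to0 .
\]
\end{corollary}

\begin{proof}
For bounded $t$, use weak convergence and P\'olya's theorem. If $t_m\to\infty$, then $t_m\bar G_m(t_m\vect x)$ and $t_m\bar F(t_m\vect x)$ both tend to $\Lambda_F(1/\vect x)$. By \cite[Lemma 6.1]{Res}, $t_m\Prob(\vect Y_m/t_m\in\cdot)$ and $t_m\Prob(\vect Z/t_m\in\cdot)$ have the same vague limit, which is homogeneous. The set $\{g>1\}$ is bounded away from the origin, and its boundary is null by homogeneity. Its limit measure is positive by assumption.
\end{proof}

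Under these assumptions the corollary covers joint exceedances, with $g(\vect z)=\min_kz_k$, and, for equal tail indices, portfolio losses $\langle\vect w,\vect Z\rangle$ with $\vect w\ge\vect0$.

\subsection{Prescribed fractional order}
One cannot prescribe $\alpha$ in addition to $\vect\gamma$ in Theorem \ref{thm:indices}. Indeed, by \eqref{eq:marg} and Lemma \ref{lem:stable}(c), the density of $\log X_k^\alpha$ never exceeds $C_0/(1-\alpha)$. We show next that fixing $\alpha$ puts no restriction on the dependence structure.

For a copula $C$, put $D(\vect v)=1-C(\vect e-\vect v)$ for $\vect v\in[0,1]^n$. Then $D$ is $1$--Lipschitz for $|\cdot|$, and $\|\vect v\|\le D(\vect v)\le|\vect v|$. The copula has a \emph{stable tail dependence function} if $\ell(\vect y)=\lim_{s\downarrow0}D(s\vect y)/s$ exists for all $\vect y\in\R^n_+$. The convergence is then locally uniform.

\begin{theorem}\label{thm:copula}
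Fix $\alpha\in(0,1)$. A copula is a $\rho$--limit of copulas of $\MPH^*_\alpha$ distributions with continuous marginals if and only if it has a stable tail dependence function.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail} and the Lipschitz property, the copula of such a distribution has $\ell(\vect y)=\Lambda(\vect y/\vect c)$, where $\vect c$ collects the marginal tail constants. Existence of $\ell$ passes to $\rho$--limits as in Theorem \ref{thm:indices}.

For the converse, note first that if $F,G$ have continuous marginals and $\rho(F,G)\le\eps$, then their copulas satisfy
\begin{equation}\label{eq:transfer}
|D_G(\vect v)-D_F(\vect v)|\le(n+1)(e^\eps-1)D_F(\vect v).
\end{equation}
To see this, choose $x_k\in[0,\infty]$ with $1-F_k(x_k)=v_k$ and put $v_k'=1-G_k(x_k)$. Then $D_F(\vect v)=\bar F(\vect x)$, $D_G(\vect v')=\bar G(\vect x)$ and $|\vect v'-\vect v|\le n(e^\eps-1)D_F(\vect v)$.

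Let $C$ have stable tail dependence function $\ell$. Let $\vect\xi$ be independent of $U$, with copula $C$ and
\[
\Prob(\xi_k>s)=q(s):=\exp(-\max(s,0)^2/2).
\]
Denote by $C_\sigma$ the copula of $Ue^{\sigma\vect\xi}$, which is also that of $\vect\xi+\sigma^{-1}(\log U)\vect e$. By Lemma \ref{lem:mix} and \eqref{eq:transfer}, $C_\sigma$ lies in the closure in question. Clearly $C_\sigma\to C$ uniformly as $\sigma\to\infty$. To obtain $\rho(C_\sigma,C)\to0$, it is therefore enough to show that $D_\sigma(\vect v)/D(\vect v)\to1$ along sequences with $\sigma\to\infty$ and $\vect0\ne\vect v\to\vect0$. Passing to a subsequence and relabelling, assume that $v_1=\|\vect v\|$ and $\vect v/v_1\to\vect y$. We must show that $D_\sigma(\vect v)/v_1\to\ell(\vect y)$.

Define $x$ and $h_k\in[0,\infty]$, with $h_1=0$, by
\[
v_k=\E\,q(V+h_k),\qquad V=x-\sigma^{-1}\log U .
\]
Since $v_1\ge q(x)\Prob(U\ge1)$, we have $\beta:=\min(x,\sigma)\to\infty$. Let $\mathbb Q$ have density $q(V)/v_1$ with respect to $\Prob$. We claim that
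\begin{equation}\label{eq:tilt}
V/\beta\to1\quad\text{in $\mathbb Q$--probability.}
\end{equation}
By Lemma \ref{lem:stable}(b), $\Prob(V<s)\le2e^{-\sigma(x-s)}$ for all $s$, and $\Prob(V<s)\ge ce^{-\sigma(x-s)}$ for $s\le x$, where $c=c(\alpha)>0$. In particular,
\[
v_1\ge q(\beta)\Prob(V<\beta)\ge c\exp(-\sigma x+\sigma\beta-\beta^2/2).
\]
Fix $\eta\in(0,1)$ and write $q(V)=\int_0^\infty se^{-s^2/2}1\{V<s\}\dd s$. As $\sigma s-s^2/2$ increases on $[0,\sigma]$, we get for $b=(1-\eta)\beta$
\[
\mathbb Q(V<b)\le\frac{2+b^2}{v_1}\,e^{-\sigma x+\sigma b-b^2/2}\le\frac{2+\beta^2}{c}\,e^{-\eta^2\beta^2/2}\to0 .
\]
Now let $b=(1+\eta)\beta$. If $\beta=x$, then $\mathbb Q(V>b)\le q(b)/(cq(\beta))\to0$. If $\beta=\sigma$, then
\[
\mathbb Q(V>b)\le\frac2c\int_{(1+\eta)\sigma}^\infty se^{-(s-\sigma)^2/2}\dd s\to0 .
\]
This proves \eqref{eq:tilt}.

For $V>0$, the ratio $q(V+h_k)/q(V)=\exp(-Vh_k-h_k^2/2)$ differs from the constant $\exp(-\beta h_k-h_k^2/2)$ by at most $|\log(V/\beta)|$. The ratio always lies in $[0,1]$ and has $\mathbb Q$--mean $v_k/v_1$. Hence it tends to $y_k$ in $\mathbb Q$--probability. Also $q(V)\to0$ in $\mathbb Q$--probability, and so
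\[
\frac{D_\sigma(\vect v)}{v_1}=\E_{\mathbb Q}\,\frac{D(q(V+h_1),\dots,q(V+h_n))}{q(V)}\to\ell(\vect y),
\]
because the integrand is bounded by $n$.
\end{proof}

\section{The number of phases}\label{sec:rate}
We now make the conditions of Theorem \ref{thm:indices}(ii) quantitative.

\begin{definition}
For $B\ge1$ and $\omega>0$, let $\mathcal F_{\vect\gamma}(B,\omega)$ consist of the laws $F\in\mathcal R_{\vect\gamma}$ of vectors $\vect Z$ such that
\begin{enumerate}[(F1)]
\item each $Z_k^{\gamma_k}$ has a density bounded by $B(1+s)^{-2}$, and $\Prob(Z_k^{\gamma_k}>s)\ge B^{-1}(1+s)^{-1}$, for $s\ge0$;
\item $|t\,\Prob(\|\vect y\bullet\vect Z^{\vect\gamma}\|>t)-\Lambda_F(\vect y)|\le Bt^{-\omega}$ for $t\ge1$ and $\|\vect y\|=1$, $\vect y\ge\vect0$.
\end{enumerate}
Let $p(\eps)$ be the least $p$ such that every $F\in\mathcal F_{\vect\gamma}(B,\omega)$ satisfies $\rho(F,G)\le\eps$ for some $G\in\mathcal M_{\vect\gamma}$ with at most $p$ phases.
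\end{definition}

Members of the extended class with other tail indices, or with $\alpha=1$, are at infinite distance from $F$. So nothing is lost by restricting $G$ to $\mathcal M_{\vect\gamma}$.

\begin{theorem}\label{thm:rate}
Let $n\ge2$ and $\kappa=\max(2,3-4/n)$. There are $c,C>0$, depending only on $n,B,\omega$, such that for all small $\eps$:
\begin{enumerate}[(i)]
\item $p(\eps)\le\eps^{-\kappa}\log^C(1/\eps)$.
\item If $B\ge B_0(n,\omega)$, then $p(\eps)\ge c\,\eps^{-2}$ for $n\le4$, and $p(\eps)\ge c\,\eps^{-\kappa}/\log(1/\eps)$ for $n\ge5$.
\end{enumerate}
\end{theorem}

In the proof, $L=\log(1/\eps)$, and $c,C$ may change from line to line.

\subsection{The upper bound}
We take $\alpha=1-\eps$. We use the following theorem of Aistleitner and Dick \cite{AD}: for every probability measure on $[0,1]^d$ and every $N$, there are $N$ points in $[0,1]^d$ whose empirical distribution function is uniformly within $63\sqrt d\,(2+\log_2N)^{(3d+1)/2}/N$ of that of the measure. Thus error $\eps$ is attained with $N\le L^C/\eps$ points.

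The first lemma produces a Pareto tail. Fitting long tails by exponentials on geometrically spaced scales goes back at least to \cite{FW}. Here the stable factor takes over beyond the last scale, so that finitely many phases suffice on the whole half--line.

\begin{lemma}\label{lem:radial}
There are at most $CL^2/\eps$ pairs of positive numbers $(\pi_j,\lambda_j)$ with
\[
\Big|(1+s)\sum_j\pi_j\Prob(UE/\lambda_j>s)-1\Big|\le C\eps,\qquad s\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\psi(u)=\Prob(UE>u)=\E e^{-u/U}\le\min(1,2/u)$ and $\lambda=(E')^\alpha$. By Lemma \ref{lem:stable}(a), $\E\psi(\lambda s)=1/(1+s)$. For $\lambda_0=\eps^{2/\eps}$ we have
\[
\E[1/\lambda;\lambda<\lambda_0]\le\int_0^{\lambda_0}u^{-\alpha}\dd u=\eps,
\]
and $\Prob(\lambda>1/\eps)\le\eps$. Hence the values $\lambda\notin[\lambda_0,1/\eps]$ contribute at most $C\eps/(1+s)$, and we discard them.

Partition the remaining range into $CL/\eps$ pieces, each contained in an interval $[a,2a]$, and let $m=\lceil\log_2(1/\eps)\rceil$. By Carath\'eodory's theorem, the law of $\lambda$ on each piece can be replaced by a positive measure on at most $m+1$ points of $[a,2a]$ with the same moments of orders $0,\dots,m$. The function $z\mapsto\psi(zs)$ is analytic and bounded by $\psi(as/2)$ on the disc $|z-3a/2|\le a$. On $[a,2a]$ it thus differs from its Taylor polynomial of degree $m$ by at most $2^{-m}\psi(as/2)$. The total replacement error is at most $2^{1-m}\E\psi(\lambda s/4)\le8\eps/(1+s)$.
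\end{proof}

The second lemma produces a finitely supported distribution. Its atoms share most of their phases.

\begin{lemma}\label{lem:trees}
Let $\vect Z'$ take at most $N$ values in $\prod_k[0,b_k]$, where $b_k>0$. It can be coupled with a vector $\vect X$ of class $\MPH^*_\alpha$ with at most $CL(N+\eps^{-2}N^{\kappa-2})$ phases, in such a way that
\begin{equation}\label{eq:weak}
\Prob\big(|X_k^\alpha-Z_k'|>ub_k\mid\vect Z'\big)\le C\eps L/u,\qquad u>0,\quad k=1,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
Rescaling the columns of the reward matrix, we may assume that $b_k=1$. Let $l$ be the least even integer with $2^{-l}\le\eps$. Choose binary digit vectors $\vect d_j\in\{0,1\}^n$, as functions of $\vect Z'$, with $\|\vect Z'-\sum_{j=1}^l2^{-j}\vect d_j\|\le\eps$. Put
\[
w_j=(\vect d_1,\vect d_3,\dots,\vect d_j)\quad(j\text{ odd}),\qquad
w_j=(\vect d_2,\vect d_4,\dots,\vect d_j)\quad(j\text{ even}).
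\]
The sequence $w_1,w_3,\dots,w_{l-1},w_l,w_{l-2},\dots,w_2$ is a Markov chain, because the present determines the past in its first half and the future in its second half. Replace each possible value of $w_j$ by $m_j=\lceil4^{-j}\eps^{-2}\rceil$ phases in series, each with rate $m_j$ and reward vector $(2^{-j}\vect d_j)^{1/\alpha}$. Absorption follows the last block.

The word $w_j$ takes at most $\min(N,2^{n(j+1)/2})\le4^{j+1}N^{\kappa-2}$ values. Since $m_j\le1+4^{-j}\eps^{-2}$, summing over $j$ gives the stated number of phases.

Given $\vect Z'$, the variable $V_k$ of \eqref{eq:marg} has mean $\sum_j2^{-j}d_{j,k}\le1$ and variance at most $\sum_j4^{-j}/m_j\le l\eps^2$. Now use $|V_kU-Z_k'|\le V_k|U-1|+|V_k-Z_k'|$, with Lemma \ref{lem:stable}(d) for the first term and Markov's inequality for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
Let $F\in\mathcal F_{\vect e}(B,\omega)$. Write $t=\min_kx_k$, and for finite measures put
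\[
d(\mu,\mu')=\sup_{\vect x}\,(1+t)\,|\bar\mu(\vect x)-\bar\mu'(\vect x)| .
\]
By (F1), $1/B\le(1+t)\bar F(\vect x)\le nB$. Let $t_0=\eps^{-1-1/\omega}$ and $w(r)=r^2/(t_0+r)^2$. Split $F=F^{(0)}+F^{(1)}$, where $F^{(1)}(\mathrm d\vect z)=w(\|\vect z\|)F(\mathrm d\vect z)$.

\emph{The tail $F^{(1)}$.} Assign the mass of $\vect\Theta$ in \eqref{eq:spectral} to the faces $\{\theta_k=1\}$ of the unit cube, and apply \cite{AD} on each face. This gives $\vect\Theta'$ with at most $L^C/\eps$ values, $\|\vect\Theta'\|=1$, and distribution function within $\eps$ of that of $\vect\Theta$. Integrating tail probabilities, we get
\[
\big|\E\|\vect y\bullet\vect\Theta\|-\E\|\vect y\bullet\vect\Theta'\|\big|\le\eps\|\vect y\|.
\]
Let $\mu$ be the image of $\Lambda(\vect e)r^{-2}\dd r\,\Prob(\vect\Theta'\in\mathrm d\vect\theta)$ under $(r,\vect\theta)\mapsto r\vect\theta$. Then $\bar\mu(\vect x)=\Lambda(\vect e)\E\|\vect\Theta'/\vect x\|$, so (F2) gives
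\[
|\bar F(\vect x)-\bar\mu(\vect x)|\le C\eps/t\qquad\text{for }t\ge\eps t_0 .
\]
The same bound holds for the difference of the measures of $\{\|\vect z\|>r,\ \vect z\not\le\vect x\}$, uniformly in $r$. Indeed, for $r\le t$ this set is $\{\vect z\not\le\vect x\}$, and for $r>t$ its indicator is
\[
1\{\vect z\not\le\vect x\}+1\{\vect z\not\le r\vect e\}-1\{\vect z\not\le\min(\vect x,r\vect e)\}.
\]
Integrating against $w'(r)\dd r$ transfers the bound to $F^{(1)}$ and $\mu^{(1)}(\mathrm d\vect z)=w(\|\vect z\|)\mu(\mathrm d\vect z)$. Both measures have total mass at most $C\int_0^\infty w'(r)r^{-1}\dd r=C/t_0$, which settles the case $t<\eps t_0$. Thus $d(F^{(1)},\mu^{(1)})\le C\eps$.

Now $\mu^{(1)}$ is $\Lambda(\vect e)/t_0$ times the law of $t_0\zeta\vect\Theta'$, where $\zeta$ is independent of $\vect\Theta'$ and $\Prob(\zeta>s)=1/(1+s)$. Replacing the law of $\zeta$ by the combination in Lemma \ref{lem:radial} costs another $C\eps$ in $d$. Each vector $t_0(UE/\lambda_j)\vect\theta$ is the $\alpha$th power of a one--phase $\MPH^*_\alpha$ vector. So the tail requires at most $L^C\eps^{-2}$ phases.

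\emph{The body $F^{(0)}$.} As $1-w(r)\le2t_0/r$, deleting the mass outside $[0,t_0/\eps]^n$ costs at most $C\eps$ in $d$. Cover this cube by $CL^n$ disjoint boxes $Q$ whose sides are among $[0,1]$ and $(2^{s-1},2^s]$, $s\ge1$. Fix $Q$, with upper corner $\vect b$ and remaining mass $m_Q>0$. By (F1), $m_Q\le C/\|\vect b\|$.

By \cite{AD} there is $\vect Z'$, with $N\le L^C/\eps$ values in $\prod_k[0,b_k]$, whose distribution function is within $\eps$ of that of the normalized measure on $Q$. Replacing the measure on $Q$ by $m_Q$ times the law of $\vect Z'$ costs at most $C\eps$ in $d$, since the error vanishes for $t\ge\|\vect b\|$. Moreover, the density bound in (F1) gives
\begin{equation}\label{eq:anti}
m_Q\Prob(|Z_k'-x_k|\le ub_k)\le C(u+\eps)/b_k,\qquad u>0 .
\end{equation}
Take $\vect X$ from Lemma \ref{lem:trees}, and let $\mathcal E_k$ be the event that exactly one of $X_k^\alpha$ and $Z_k'$ exceeds $x_k$. On $\mathcal E_k$ we have $|Z_k'-x_k|\le|X_k^\alpha-Z_k'|$. If $x_k>2b_k$, then \eqref{eq:weak} gives $m_Q\Prob(\mathcal E_k)\le C\eps L/x_k$. If $x_k\le2b_k$, split the range of $|Z_k'-x_k|/b_k$ into $[0,\eps]$ and $CL$ dyadic intervals. By \eqref{eq:weak} and \eqref{eq:anti}, each contributes at most $C\eps L/b_k$ to $m_Q\Prob(\mathcal E_k)$. In both cases
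\[
(1+x_k)\,m_Q\Prob(\mathcal E_k)\le C\eps L^2,
\]
so replacing $\vect Z'$ by $\vect X^\alpha$ costs at most $C\eps L^2$ in $d$. This uses at most $L^C\eps^{-\kappa}$ phases.

Adding the pieces gives a measure of total mass $1+O(\eps)$ at $d$--distance at most $C\eps L^{n+2}$ from $F$. After normalization it is a distribution $G\in\mathcal M_{\vect e}$ with at most $L^C\eps^{-\kappa}$ phases and $\rho(F,G)\le C\eps L^{n+2}$. Finally, apply this with $\eps/L^{n+3}$ in place of $\eps$.
\end{proof}

\subsection{The lower bound}
The target will be concentrated near a set of lattice points without additive structure. For $n\le4$ we use the parabola modulo a prime, as in the Sidon sets of Erd\H os and Tur\'an \cite{ET}. In this subsection, distances and (closed) balls refer to $|\cdot|$.

\begin{lemma}\label{lem:sidon}
Let $n\ge2$. There is $c_1=c_1(n)>0$ such that, for every large prime $K$, some set $\mathcal S\subset\{K+1,\dots,2K\}^n$ has the following properties.
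\begin{enumerate}[(a)]
\item $e^{-n}K/2\le\#\mathcal S\le K$, and each coordinate takes each value at most twice.
\item Every non--zero vector has at most one representation $\vect z-\vect z'$ with $\vect z,\vect z'\in\mathcal S$.
\item If $n\ge5$, put $M=\lfloor K/\log K\rfloor$ and $H_0=c_1KM^{-2/n}$. For all $\mathcal A,\mathcal B\subset\{0,\dots,3K\}^n$ with at most $M$ elements each, fewer than half of the points of $\mathcal S$ are within distance $5H_0$ of $\mathcal A+\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\le4$, take the representatives of $(j,j^2,j,\dots,j)$ modulo $K$. The residues of $j-j'\not\equiv0$ and $j^2-j'^2$ determine $j$ and $j'$, which gives (b).

For $n\ge5$, draw $K$ independent uniform points of $\{K+1,\dots,2K\}^n$. Let $\mathcal S$ consist of those that differ from all the others in every coordinate. Then $\E\#\mathcal S\ge e^{-n}K$, so (a) holds with probability at least $e^{-n}/2$. A violation of (b) requires one of at most $K^4$ non--trivial linear relations, each of probability at most $K^{-n}$. For fixed $\mathcal A,\mathcal B$, a uniform point is within $5H_0$ of $\mathcal A+\mathcal B$ with probability at most $M^2(11H_0/K)^n=(11c_1)^n$. There are at most $e^{3nK}$ pairs $\mathcal A,\mathcal B$. So the probability that (a) holds and (c) fails is at most
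\[
e^{3nK}\,2^K(11c_1)^{ne^{-n}K/4},
\]
which tends to zero if $c_1$ is small.
\end{proof}

Step 3 of the next proof adapts the quadratic variation argument of Aldous and Shepp \cite{AS}. Since the rewards have no mean, we apply it to a characteristic function.

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Put $\eta=10^{-4}$ and $r=1/100$, and let $r_0>0$ be small, depending only on $n$. Choose a prime $K$ with $\eta/2\le2^{n+1}\eps K\le\eta$, and take $\mathcal S$ from Lemma \ref{lem:sidon}. With probability $1-\eta$, let $K\vect Z$ be uniform on the union of the cubes $\vect z+(-r_0,r_0]^n$, $\vect z\in\mathcal S$. With probability $\eta$, let $\vect Z=\zeta\vect e$, where $\Prob(\zeta>s)=1/s$ for $s\ge1$. By Lemma \ref{lem:sidon}(a), the law $F$ of $\vect Z$ belongs to $\mathcal F_{\vect e}(B_0,\omega)$, with $B_0$ independent of $K$.

Let $\vect X$ be of class $\MPH^*_\alpha$ with $p$ phases, for any $\alpha\in(0,1)$, and suppose that the law $G$ of $\vect X^\alpha$ satisfies $\rho(F,G)\le\eps$. Then $\sup|F-G|\le2\eps$, and inclusion--exclusion gives
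\begin{equation}\label{eq:cubes}
\Prob\big(K\vect X^\alpha\in\vect z+(-r_0,r_0]^n\big)\ge(1-2\eta)/\#\mathcal S,\qquad\vect z\in\mathcal S .
\end{equation}

\emph{Step 1: $\alpha$ is close to one.} By \eqref{eq:marg} and \eqref{eq:cubes}, there is $v>0$ such that $vU$ lies with probability at least $0.9$ in the union of the intervals $I_j=[(j-r_0)/K,(j+r_0)/K]$, $K<j\le2K$. On the logarithmic scale each has length at most $2r_0/K$. By Lemma \ref{lem:stable}(c), $0.9\le2C_0r_0/(1-\alpha)$, so $\alpha\ge1/2$ if $r_0$ is small.

The intervals $I_j^{1/\alpha}$ then have length at most $12r_0/K$, and the gaps between them have length at least $1/(2K)$. The density of $v^{1/\alpha}S$ is unimodal \cite{Yam}. With at most two exceptions, the mass of each interval is therefore at most $24r_0$ times that of the adjacent gap on the side of the mode, and these gaps are distinct. If $24r_0\le0.4$, some interval has mass at least $1/4$. Lemma \ref{lem:stable}(c) now gives $1-\alpha\le8C_0r_0/K$.

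Consequently $K|y^{1/\alpha}-y|\le Cr_0$ on $[1,3]$, with an absolute constant $C$. For small $r_0$, the event in \eqref{eq:cubes} thus implies $|K\vect X-\vect z|\le r$. We multiply all rewards by $K$, and from now on write $\vect X$ for $K\vect X$. Then
\begin{equation}\label{eq:balls}
\Prob(|\vect X-\vect z|\le r)\ge(1-2\eta)/\#\mathcal S\quad(\vect z\in\mathcal S),\qquad\Prob(\vect X\in\mathcal C)\ge1-2\eta,
\end{equation}
where $\mathcal C$ is the union of the balls of radius $r$ centred in $\mathcal S$.

\emph{Step 2: the state determines the past or the future reward.} Consider the Markov additive process $(J_t,\vect A_t)$ of \eqref{eq:additive}. Its paths are right--continuous with left limits, and its two components almost surely have no common jumps. Let $\mu_i$ be the law of the total reward when starting in state $i$, which is the unit mass at $\vect0$ for the absorbing state. For a closed set $\mathcal D$, the conditional probability of $\{\vect X\in\mathcal D\}$ at time $t$ is $\mu_{J_t}(\mathcal D-\vect A_t)$. This is upper semicontinuous in $\vect A_t$, so a lower bound at rational times extends to all times.

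Call $\vect a$ \emph{admissible} for $i$ if $\mu_i(\mathcal C-\vect a)\ge0.99$. By Doob's inequality, with probability at least $1-200\eta=0.98$,
\begin{equation}\label{eq:good1}
\vect A_t\text{ is admissible for }J_t\text{ for all }t\ge0 .
\end{equation}
Call $i$ \emph{final} if some ball of radius $r$ has $\mu_i$--mass at least $0.98$. The absorbing state is final. Let $\tau$ be the first time at which $J$ is in a final state.

Let $\vect a,\vect a'$ be admissible for a non--final state $i$. Then $(\mathcal C-\vect a)\cap(\mathcal C-\vect a')$ has $\mu_i$--mass at least $0.98$. Each of its points is within $r$ of $\vect z-\vect a$ and of $\vect z'-\vect a'$, for some $\vect z,\vect z'\in\mathcal S$. Here $\vect z-\vect z'$ is the unique integer vector within $2r$ of $\vect a-\vect a'$. If it were non--zero, Lemma \ref{lem:sidon}(b) would determine $\vect z$, and $i$ would be final. Hence $|\vect a-\vect a'|\le2r$. Fix an admissible $\vect a_i$ for each non--final state that has one. On \eqref{eq:good1},
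\begin{equation}\label{eq:past}
|\vect A_t-\vect a_{J_t}|\le2r,\qquad t<\tau .
\end{equation}

For each state $i$ for which a ball of radius $r$ has $\mu_i$--mass at least $0.6$, let $\vect b_i$ be the centre of such a ball, chosen with mass at least $0.98$ if $i$ is final. Let $\mathcal D$ be the ball of radius $r$ about $\vect A_\tau+\vect b_{J_\tau}$. By the strong Markov property and Doob's inequality, with probability at least $1-0.02/0.4=0.95$ we have $\mu_{J_t}(\mathcal D-\vect A_t)\ge0.6$ for all $t\ge\tau$. Two balls of mass at least $0.6$ intersect, so on this event
\begin{equation}\label{eq:future}
\vect X\in\mathcal D,\qquad|\vect A_\tau+\vect b_{J_\tau}-\vect A_t-\vect b_{J_t}|\le2r,\quad t\ge\tau .
\end{equation}

\emph{Step 3: progress requires many states.} Put $g_i=\int e^{2\pi\ii|\vect x|}\mu_i(\mathrm d\vect x)$. Since $|\cdot|$ is additive on $\R^n_+$, the process $\Phi_t=e^{2\pi\ii|\vect A_t|}g_{J_t}$ is a martingale bounded by $1$. Hence $\E\sum_t|\Phi_t-\Phi_{t-}|^2\le1$. Let $\Omega_0$ be the event on which \eqref{eq:good1} and \eqref{eq:future} hold and this sum is at most $100$. Then $\Prob(\Omega_0)\ge0.9$, and we argue on $\Omega_0$.

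Admissibility gives $|\Phi_t-1|\le2\pi r+0.02\le0.1$. Put $\vartheta_t=\arg(\Phi_t)/(2\pi)\in[-0.02,0.02]$ and $f_t=|\vect A_t|-\vartheta_t$. Modulo $1$, the value $f_t$ depends only on $J_t$. Call $[0,\tau)$ and $[\tau,\infty)$ the two \emph{stages}. If $s,t$ are in the same stage and $J_s=J_t$, then $|\vect A_s-\vect A_t|\le4r$ by \eqref{eq:past} or \eqref{eq:future}. So $|f_s-f_t|<1$, and therefore $f_s=f_t$. Within a stage, $f_t$ is thus a function of $J_t$, and all jumps of $\vect A$ have size at most $4r$. At a jump of $J$,
\[
|f_t-f_{t-}|=|\vartheta_t-\vartheta_{t-}|\le|\Phi_t-\Phi_{t-}|.
\]

Suppose that $[s,t]$ lies in one stage, that $|\vect A_t-\vect A_s|\ge H\ge1$, and that $m$ distinct states are visited in $[s,t]$. There $f$ takes at most $m$ values, which span a length of at least $H/2$. Every gap between consecutive values is crossed by a jump, and the square of a jump is at least the sum of the squares of the gaps it crosses. By the Cauchy--Schwarz inequality, $100\ge(H/2)^2/m$, that is,
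\begin{equation}\label{eq:many}
m\ge H^2/400 .
\end{equation}

\emph{Step 4: counting.} Let $\mathcal A_0$ and $\mathcal B_0$ be the sets of values of $\vect A_\tau$ and $\vect X-\vect A_\tau$ on $\Omega_0$, and let $H\ge1$. If $\vect a\in\mathcal A_0$ and $|\vect a|>H+1$, follow a corresponding path from the first time at which $|\vect a-\vect A_s|\le H+1$ until just before $\tau$. By \eqref{eq:past} and \eqref{eq:many}, at least $H^2/400$ states $i$ satisfy $|\vect a_i-\vect a|\le H+2$. If $\vect b\in\mathcal B_0$ and $|\vect b|>H+1$, follow a corresponding path from $\tau$ to the first time at which $|\vect A_t-\vect A_\tau|\ge H$. By \eqref{eq:future} and \eqref{eq:many}, at least $H^2/400$ states $i$ satisfy $|\vect b_i-\vect b|\le H+2$.

On $\Omega_0$ we have $|\vect X|\ge2K$, so one of the two cases occurs with $H=K-2$. Hence $p+1\ge(K-2)^2/400$, which is the assertion for $n\le4$.

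For $n\ge5$, take $H=H_0$. Choose a maximal family of points of $\mathcal A_0$, of norm exceeding $H+1$ and at mutual distances exceeding $2H+4$, and add the origin. The balls of radius $H+2$ about the chosen points are disjoint. So we obtain at most $1+400(p+1)/H^2$ points, and all of $\mathcal A_0$ is within $2H+4$ of them. Do the same for $\mathcal B_0$, and round the two families to lattice sets $\mathcal A,\mathcal B\subset\{0,\dots,3K\}^n$.

By \eqref{eq:balls} and $\Prob(\Omega_0)\ge0.9$, at least half of the points of $\mathcal S$ are within $r$ of $\mathcal A_0+\mathcal B_0$. For large $K$ they are within $5H$ of $\mathcal A+\mathcal B$. Lemma \ref{lem:sidon}(c) forces $1+400(p+1)/H^2>M$, so that
\[
p\ge cMH^2\ge cK^2M^{1-4/n}\ge cK^{3-4/n}/\log K .
\]
Since $K$ is of order $1/\eps$, the proof is complete.
\end{proof}

\section{Two examples}\label{sec:ex}
\subsection{The feed--forward case}
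The proof of \cite[Theorem 3.6]{ABB} uses feed--forward distributions, in which every phase rewards a single component. For such a $G\in\mathcal M_{\vect\gamma}$, Lemma \ref{lem:tail} gives $\Lambda_G(\vect e)=\sum_k\Lambda_G(\vect e_k)$, where the $\vect e_k$ are the unit vectors. For $F\in\mathcal R_{\vect\gamma}$, the functions $\Lambda_F$ and $\Lambda_G$ agree up to a factor $e^{\rho(F,G)}$, and so
\[
\rho(F,G)\ge\frac12\log\frac{\sum_k\Lambda_F(\vect e_k)}{\Lambda_F(\vect e)} .
\]
This bound is positive whenever $F$ is tail dependent, however many phases are used. The shared rewards of the $\MPH^*_\alpha$ construction, which weak denseness does not need, are thus indispensable for Theorem \ref{thm:indices}.

\subsection{Max--stable distributions}
Let $F(\vect x)=\exp(-\ell(\vect x^{-\vect\gamma}))$, where $\ell$ is any stable tail dependence function. The variables $Z_k^{\gamma_k}$ are unit Fr\'echet, so (F1) holds with an absolute constant. For $\|\vect y\|=1$,
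\[
\big|t(1-e^{-\ell(\vect y)/t})-\ell(\vect y)\big|\le n^2/(2t),
\]
which is (F2) with $\omega=1$. By Theorem \ref{thm:rate}(i), every such distribution in dimension $n\ge2$ is within relative distance $\eps$ of a model with $\eps^{-\kappa}\log^C(1/\eps)$ phases, where $C$ depends only on $n$.

\section{Conclusion}\label{sec:concl}
We have identified the closure of the power--extended $\MPH^*_\alpha$ class under uniform relative error in $1-F$, for prescribed tail indices and, at the level of copulas, for prescribed $\alpha$. Under (F1) and (F2), with $B$ large and $n\ge2$, the exponent of the worst--case number of phases is $\max(2,3-4/n)$. The exact logarithmic factors remain open, as do the rates for smoother targets and for copulas with fixed $\alpha$. Our distance also does not control joint survival probabilities that are of smaller order than the marginal tails, and it would be interesting to know which forms of hidden regular variation the class can reproduce.

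\begin{thebibliography}{99}
\bibitem{AD} C. Aistleitner and J. Dick. Low-discrepancy point sets for non-uniform measures. \emph{Acta Arith.} 163 (2014), 345--369.
\bibitem{MML} H. Albrecher, M. Bladt and M. Bladt. Matrix Mittag--Leffler distributions and modeling heavy-tailed risks. arXiv:1906.05316.
\bibitem{ABB} H. Albrecher, M. Bladt and M. Bladt. Multivariate fractional phase--type distributions. arXiv:2003.11122.
\bibitem{GMML} H. Albrecher, M. Bladt and M. Bladt. Multivariate matrix Mittag--Leffler distributions. arXiv:2003.10517.
\bibitem{AS} D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models} 3 (1987), 467--473.
\bibitem{Bla} M. Bladt. A tractable class of multivariate phase-type distributions for loss modeling. arXiv:2110.05179.
\bibitem{BY} M. Bladt and J. Yslas. Heavy-tailed phase-type distributions: a unified approach. arXiv:2107.09023.
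\bibitem{ET} P. Erd\H os and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16 (1941), 212--215.
\bibitem{FW} A. Feldmann and W. Whitt. Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. \emph{Performance Evaluation} 31 (1998), 245--279.
\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{FMN} A.-L. Foug\`eres, C. Mercadier and J. P. Nolan. Dense classes of multivariate extreme value distributions. \emph{J. Multivariate Anal.} 116 (2013), 109--129.
\bibitem{Kul} V. G. Kulkarni. A new class of multivariate phase type distributions. \emph{Oper. Res.} 37 (1989), 151--158.
\bibitem{Ngu} H. D. Nguyen. Approximation by mixtures of multivariate Erlang distributions. arXiv:2603.18506.
\bibitem{Res} S. I. Resnick. \emph{Heavy-Tail Phenomena}. Springer, 2007.
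\bibitem{SS} D. N. Shanbhag and M. Sreehari. On certain self-decomposable distributions. \emph{Z. Wahrsch. Verw. Gebiete} 38 (1977), 217--222.
\bibitem{Yam} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6 (1978), 523--531.
\end{thebibliography}

\end{document}
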